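# A Nearly Tight Lower Bound for Universal One-Bit Compressed Sensing with Sign Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-bit compressed sensing (1bCS), $O(\frac k\epsilon\log\frac n{\epsilon k})$ Gaussian measurements recover every $k$-sparse unit vector in $\mathbb R^n$ to within $\epsilon$, even when nearly an $\epsilon$ fraction of the signs is corrupted. The best published lower bound for arbitrary matrices is only the sum $\Omega(k\log\frac nk+\frac k\epsilon)$. Several works have tried to obtain an additive upper bound by locating the support first and estimating the values afterwards. We prove that this is impossible for schemes with roughly the error tolerance of Gaussian matrices. Suppose that $k\le n/2$ is at least a fixed power of $1/\epsilon$, and that a matrix recovers all $k$-sparse real unit vectors to within $\epsilon$ in the presence of an $\epsilon^{1+o(1)}$ fraction of adversarial sign errors. Then it has at least $k\log(n/k)/\epsilon^{1-o(1)}$ rows as $\epsilon\to0$. This holds for arbitrary real matrices, even if the decoder is told the exact support, and it matches the upper bound up to a factor $\epsilon^{-o(1)}$. The error-free problem for arbitrary matrices remains open.

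## 1 Introduction

In 1-bit compressed sensing [5], a sparse unit vector $\mathbf x\in\mathbb R^n$ is observed through the signs of the entries of $A\mathbf x$. The task is to estimate $\mathbf x$ to within Euclidean error $\epsilon$ using a matrix $A$ with few rows. The matrix is *universal* if it works for all $k$-sparse signals at once.

Two costs are unavoidable. Locating the signal takes about $k\log\frac nk$ measurements, and estimating $k$ values takes about $k/\epsilon$. Gaussian matrices pay roughly $\frac k\epsilon\log\frac nk$, so for them the dimension and the accuracy multiply. A natural way to make the costs add is to use one set of rows to find the support, or a superset of it, and a second set to estimate the values [1, 7, 9]. The second set must, however, be fixed before the support is known.

We show that if this second set of rows is to tolerate sign errors about as well as Gaussian rows do, then it must pay nearly the whole product by itself. No choice of matrix avoids this.

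**Prior Results.** Universal recovery from $\widetilde O(\frac k\epsilon\log\frac nk)$ measurements was shown in [9, 10]. For arbitrary matrices, Acharya, Bhattacharyya and Kamath [1], refining [10], proved the lower bound $\Omega(k\log\frac nk+\frac k\epsilon)$. They posed the correct complexity as their Open Problem 2. The later lower bounds in [4, 6] concern particular random ensembles.

Additive upper bounds were announced in [9], in [1], and in early versions of the work of Flodin, Gandikota and Mazumdar [7]. As explained in Remarks 1 and 2 of [7], all three used $\widetilde O(k/\epsilon)$ Gaussian rows in the second stage. That is enough for one support, but the guarantee does not extend to all supports simultaneously. The correction left open whether a different second stage could remove the factor $\log\frac nk$.

Adversarial sign errors were studied by Plan and Vershynin [13]. Matsumoto and Mazumdar [11, Theorem 3.1] proved the following. For $n\ge 2k$, a Gaussian matrix with $O(\frac k\epsilon\log\frac n{\epsilon k})$ rows allows, with probability at least $1/2$, recovery of every $k$-sparse unit vector with error at most
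$$
\epsilon+O\Big(\sqrt{\epsilon\tau}+\tau\sqrt{\log(2e/\tau)}\Big) \tag{1}
$$
when any $\tau$ fraction of the signs is wrong.

*Remark 1.* A tempting argument for a product lower bound runs as follows. Only about $\epsilon m$ of the $m$ hyperplanes pass near a typical signal. If $\epsilon m\ll k\log\frac nk$, the pigeonhole principle gives a sparse direction that these hyperplanes do not see. But moving in this direction changes the support, and rows with large entries on the new coordinates can detect the move. If we insert the new coordinates into the signal beforehand, the set of nearby hyperplanes changes. This circularity is the main difficulty, and in related problems the expected product bound is false. For example, for every fixed $s$ there are $n$ vectors of length only $(1+o(1))\log_2n$ whose pairwise differences each contain all residues modulo $s$ [2].

**Our Results.** Our main result (Theorem 3) concerns all real matrices. For small $\epsilon$ and $2\le G\le1/\epsilon$, put
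$$
\Gamma=\exp\Big(C\sqrt{\lambda\log G}+C\lambda^{2/3}(\log\lambda)^{1/3}\Big),\qquad \lambda=\log\frac1\epsilon, \tag{2}
$$
where $C$ is an absolute constant. Suppose that $\Gamma\le k\le n/2$ and that $A$ has $m\le\frac{k}{\Gamma\epsilon}\log\frac nk$ rows. Then two $k$-sparse unit vectors with the same support are more than $2\epsilon$ apart, yet their measurements differ in at most $\epsilon m/G$ places.

Note that $\Gamma=\epsilon^{-o(1)}$ whenever $G=\epsilon^{-o(1)}$. For $k$ at least a fixed power of $1/\epsilon$, the theorem therefore answers the question of [1], up to a factor $\epsilon^{-o(1)}$, for schemes that tolerate an $\epsilon^{1+o(1)}$ fraction of errors (Corollaries 4 and 5). It improves the previous lower bound by a factor of order $\min(\frac1\epsilon,\log\frac nk)/\Gamma$. The loss $\Gamma$ does not depend on $n$ or $k$, so the improvement applies, for instance, when $k=\sqrt n$ and $\epsilon=1/\log n$.

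The theorem also has a consequence without errors. In the same range of parameters, a design with i.i.d. rows from any distribution cannot reach the Gaussian failure probability $e^{-\Omega(\epsilon m)}$ with substantially fewer rows (Corollary 6).

*Remark 2.* We do not determine the error-free complexity for arbitrary matrices. Our hard signals have entries of both signs, so the nonnegative case is not covered. When $\epsilon$ is so small that $\Gamma>\log\frac nk$, our bound is weaker than $k/\epsilon$.

**Table 1.** Bounds for $\epsilon$-approximate recovery of $k$-sparse real signals. In the last three rows $\epsilon^{-c}\le k\le n/2$ for a fixed $c>0$, and the error rate satisfies $\epsilon^{1+o(1)}\le\tau\le\epsilon/\log\frac1\epsilon$. A star marks a bound proved here.

| Problem | UB | LB |
|---|---|---|
| Universal, no errors | $O(\frac k\epsilon\log\frac n{\epsilon k})$ [10, 11] | $\Omega(k\log\frac nk+\frac k\epsilon)$ [1] |
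| One fixed support, with errors | $O(\frac k\epsilon\log\frac1\epsilon)$ [11] | $\Omega(\frac k\epsilon)$ [1] |
| Universal, with errors | $O(\frac k\epsilon\log\frac n{\epsilon k})$ [11] | $\epsilon^{-1+o(1)}k\log\frac nk$ \* |
| Universal, with errors, support given | $O(\frac k\epsilon\log\frac n{\epsilon k})$ [11] | $\epsilon^{-1+o(1)}k\log\frac nk$ \* |

## 2 Definitions

The $t$th row of a matrix $A$ is $A_t$. The Euclidean norm is $\|\cdot\|$, the Hamming distance is $d_H$, and logarithms are natural. The function $\mathrm{sign}$ takes values in $\{-1,0,1\}$. Our results hold equally for the two-valued convention.

**Definition 1.** A matrix $A\in\mathbb R^{m\times n}$ can be used for **Universal $\epsilon$-Approximate Recovery with error rate $\tau$** if there is a decoder $f$ such that $\|\mathbf x-f(\mathbf s)\|\le\epsilon$ for every $k$-sparse unit vector $\mathbf x\in\mathbb R^n$ and every sign vector $\mathbf s$ with $d_H(\mathbf s,\mathrm{sign}(A\mathbf x))\le\tau m$. We say that **the support is given** if $f$ may also depend on $\mathrm{supp}(\mathbf x)$.

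**Definition 2.** Let $A\in\mathbb R^{m\times d}$ and $\mathbf a\in\mathbb R^m$. A segment in $\mathbb R^d$ **crosses** row $t$ of $(A,\mathbf a)$ if the function $\mathbf x\mapsto a_t+A_t\mathbf x$ is nonconstant on the segment and vanishes somewhere on it.

We will also use partitions of a finite set $\mathcal C$. For $f:\mathcal C\to\mathbb R$, let $\langle f\rangle$ be the average of $f$ over $\mathcal C$. For a partition $\mathcal F$, let $f^{\mathcal F}$ be the function whose value on each cell is the average of $f$ over that cell. If $\mathcal H$ refines $\mathcal F$, then by orthogonality
$$
\langle (f^{\mathcal H})^2\rangle=\langle (f^{\mathcal F})^2\rangle+\langle (f^{\mathcal H}-f^{\mathcal F})^2\rangle\le\langle f^2\rangle . \tag{3}
$$

**Definition 3.** A partition $\mathcal H$ is a **$\beta$-refinement** of $\mathcal F$ if it splits each cell of $\mathcal F$ into at most $e^\beta$ cells.

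A $\beta'$-refinement of a $\beta$-refinement is a $(\beta+\beta')$-refinement.

## 3 Lower Bounds for Universal Approximate Recovery

Our bounds follow from a statement about arbitrary hyperplane arrangements. A randomly placed segment of length about $\eta$ crosses $O(\eta m)$ of $m$ hyperplanes. We show that far fewer crossings can be achieved by a segment built from a few elements of any set $\mathcal C$, provided $\log|\mathcal C|$ is somewhat larger than $\eta m$. The proof is in Section 4.

**Theorem 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $A\in\mathbb R^{m\times d}$ and $\mathbf a\in\mathbb R^m$. Let $J\ge1$ and $D\ge2$ be integers, let $K\ge2$, and put*
$$
\eta=K^{-J},\qquad \Lambda=C_0\log(D/\eta),\qquad b=\Lambda^{J+2}\eta m .
$$
*Let $\mathcal C\subset\mathbb R^d$ be a finite set of unit vectors with $\log|\mathcal C|\ge2+2D^{2J+4}b$. Then there are a set $\mathcal C'\subseteq\mathcal C$ of size at most $\Lambda(DK)^{40}$, distinct $\mathbf v,\mathbf v'\in\mathcal C'$, and $\mathbf x\in\mathrm{span}\,\mathcal C'$ with $\|\mathbf x\|\le C_0$, such that the segment from $\mathbf x$ to $\mathbf x+\eta(\mathbf v-\mathbf v')$ crosses at most $b/\sqrt D$ rows of $(A,\mathbf a)$.*

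We apply this to a standard packing of sparse vectors.

**Lemma 2.** *Let $\ell,q$ be positive integers with $\ell q\le d$. There are at least $(q/4)^{\ell/2}$ unit vectors in $\mathbb R^d$ that are $\ell$-sparse and have pairwise distances at least $1$.*

*Proof.* A Hamming ball of radius $\ell/2$ in $[q]^\ell$ contains at most $2^\ell q^{\ell/2}$ words. Greedy selection therefore gives at least $(q/4)^{\ell/2}$ words at pairwise distance more than $\ell/2$. Replace each symbol by the corresponding standard basis vector of $\mathbb R^q$, divide by $\sqrt\ell$, and pad with zeros. ∎

Combining the two results gives the main theorem.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1/C$ and $2\le G\le1/\epsilon$, define $\Gamma$ by (2), and let $\Gamma\le k\le n/2$. If $A\in\mathbb R^{m\times n}$ and*
$$
m\le\frac{k}{\Gamma\epsilon}\log\frac nk,
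$$
*then there are $k$-sparse unit vectors $\mathbf x,\mathbf x'$ with the same support such that*
$$
\|\mathbf x-\mathbf x'\|>2\epsilon\qquad\text{and}\qquad d_H\big(\mathrm{sign}(A\mathbf x),\mathrm{sign}(A\mathbf x')\big)\le\frac{\epsilon m}{G}.
$$

*Proof.* Write $\Gamma=e^{CE}$, where $E=\sqrt{\lambda\log G}+\lambda^{2/3}(\log\lambda)^{1/3}$. The implied constants below do not depend on $C$. Set
$$
J=\Big\lceil\min\Big\{\sqrt{\lambda/\log G},\ (\lambda/\log\lambda)^{1/3}\Big\}\Big\rceil,\qquad D=\lceil G^2\lambda^{4J+10}\rceil,
$$
$$
\eta=7(C_0+3)^2\epsilon,\qquad K=\eta^{-1/J}.
$$
For small $\epsilon$ we have $K\ge2$, $\eta\le\lambda\epsilon$ and $\Lambda\le\lambda^2$. Hence
$$
b/\sqrt D\le\lambda^{2J+5}\epsilon m/\sqrt D\le\epsilon m/G .
$$
The choice of $J$ gives $\lambda/J+J\log G+J^2\log\lambda=O(E)$. It follows that $P:=\Lambda(DK)^{40}\le e^{O(E)}$ and $2D^{2J+4}b\le e^{O(E)}\epsilon m$.

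For large $C$ we have $k\ge2P$. Apply Lemma 2 with $d=n-1$, $\ell=\lfloor k/(2P)\rfloor\ge k/(4P)$ and $q=\lfloor d/\ell\rfloor\ge4n/k$. The resulting set $\mathcal C$ satisfies
$$
\log|\mathcal C|\ge\frac{k}{8P}\log\frac nk\ge2+2D^{2J+4}b .
$$
The last inequality holds for large $C$ because $k\ge\Gamma$ and $k\log\frac nk\ge\Gamma\epsilon m$.

Apply Theorem 1 to the first $n-1$ columns of $A$, with the last column as $\mathbf a$. Call the resulting point $\mathbf x_*$, and let $\mathbf z=\mathbf v-\mathbf v'$. For $0\le s\le\eta$, the vector
$$
\mathbf p(s)=(\mathbf x_*+s\mathbf z,\ 1)\in\mathbb R^n
$$
has at most $P\ell+1\le k$ nonzero entries and norm at most $C_0+3$.

Choose $s\in[0,\eta/3]$ and $s'\in[2\eta/3,\eta]$ at which no nonconstant coordinate of $\mathbf p(\cdot)$ or $A\mathbf p(\cdot)$ vanishes. Then $\mathbf p(s)$ and $\mathbf p(s')$ have the same support. Their measurements differ only in crossed rows, of which there are at most $\epsilon m/G$.

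The distance from $\mathbf p(s)$ to the line spanned by $(\mathbf z,0)$ is at least $1$, and $\|\mathbf z\|\ge1$. So the parallelogram spanned by $\mathbf p(s)$ and $\mathbf p(s')$ has area at least $\eta/3$. The sine of the angle between these vectors is therefore at least $\eta/(3(C_0+3)^2)>2\epsilon$. Their normalizations are the required $\mathbf x$ and $\mathbf x'$. ∎

**Corollary 4.** *Let $\epsilon,G,k,n$ be as in Theorem 3. If $A$ can be used for universal $\epsilon$-approximate recovery with error rate $\tau\ge\epsilon/G$, even with the support given, then $m>\frac{k}{\Gamma\epsilon}\log\frac nk$.*

*In particular, fix $0<\delta<1$ and put $\gamma=(\delta/2C)^2$. For all sufficiently small $\epsilon$, if $\epsilon^{-\delta}\le k\le n/2$ and $\tau\ge\epsilon^{1+\gamma}$, then $m>\epsilon^{-1+\delta}k\log\frac nk$.*

*Proof.* Suppose that $m$ does not exceed the first bound, and take $\mathbf x,\mathbf x'$ from Theorem 3. The sign vector $\mathrm{sign}(A\mathbf x')$, together with the common support, is a legal input for both signals. No output is within $\epsilon$ of both. For the second statement take $G=\epsilon^{-\gamma}$, which gives $\Gamma=\epsilon^{-\delta/2-o(1)}$. ∎

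**Corollary 5.** *Fix $c>0$. Let $\epsilon\to0$, with $\epsilon^{-c}\le k\le n/2$ and $\epsilon^{1+o(1)}\le\tau\le\epsilon/\log\frac1\epsilon$. The least number of measurements for universal $\epsilon$-approximate recovery with error rate $\tau$ is*
$$
\epsilon^{-1+o(1)}\,k\log\frac nk ,
$$
*whether or not the support is given.*

*Proof.* For the lower bound, use Corollary 4 with $G=\epsilon/\tau$, for which $\Gamma=\epsilon^{-o(1)}$. For the upper bound, use (1) with $\epsilon/2$ in place of $\epsilon$. The terms involving $\tau$ are $o(\epsilon)$. ∎

Without errors, Gaussian matrices fail to be universal with probability only $e^{-\Omega(\epsilon m)}$, once $m$ exceeds a large multiple of $\frac k\epsilon\log\frac n\epsilon$ [10]. The next corollary limits how early any row distribution can reach such a guarantee.

**Corollary 6.** *Let $\epsilon,G,k,n$ be as in Theorem 3. Let $A$ have $m\le\frac{k}{2\Gamma\epsilon}\log\frac nk$ i.i.d. rows from any distribution on $\mathbb R^n$. With probability at least $16^{-\epsilon m/G}$, the matrix $A$ cannot be used for universal $\epsilon$-approximate recovery, even with no errors and with the support given.*

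*Proof.* Generate $A$ by drawing $2m$ rows and keeping a uniformly random set of $m$ of them. For every outcome of the $2m$ rows, Theorem 3 gives two signals with the same support, more than $2\epsilon$ apart, that are separated by only $j\le2\epsilon m/G\le m/2$ rows. All of these rows are discarded with probability $\prod_{i=0}^{j-1}\frac{m-i}{2m-i}\ge4^{-j}$. ∎

## 4 Constructing the Segment

In this section we prove Theorem 1. We first partition $\mathcal C$ so that a moderate amount of further information about an element says little about most rows. The direction of the segment is the difference of two elements of one cell.

We then move the segment by smaller and smaller amounts, preserving this property among the rows that pass near it. At the last scale, so few rows are near that their values can all be revealed within the information budget. The property then forces most of them to be nearly constant on the original cells, and hence nearly parallel to the segment.

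The proof uses three classical tools: the energy increment from weak regularity and correlation rounding [8, 14], a discrete form of the Itô–Tanaka formula [15], and Maurey's sampling method [12]. Using a convex function to push a point away from hyperplanes is in the spirit of Bang's solution of the plank problem [3].

Throughout, put
$$
\theta=1/D,\qquad T=\lceil(DK)^2\rceil,\qquad S=T^{13},\qquad N=\lceil4S\log(D/\eta)\rceil .
$$
The symbol $\lesssim$ hides absolute constants that do not depend on $C_0$. We choose $C_0$ large compared with all of them.

### 4.1 Normalizing the Rows

The entries of $A$ are arbitrary, so we measure each row on a sample. Given $\mathbf u_1,\dots,\mathbf u_N\in\mathcal C$, define $\hat\sigma_t\ge0$ by
$$
\hat\sigma_t^2=\frac1N\sum_{i=1}^N(A_t\mathbf u_i)^2 .
$$
Call $\mathbf u\in\mathcal C$ a *spike* for row $t$ if $|A_t\mathbf u|>\sqrt S\,\hat\sigma_t$. Define $\hat f_t(\mathbf u)=A_t\mathbf u/\hat\sigma_t$ if $\hat\sigma_t>0$ and $\mathbf u$ is not a spike, and $\hat f_t(\mathbf u)=0$ otherwise. Call row $t$ *good* if $\langle\hat f_t^2\rangle\le2$ and its spikes form at most a $2/S$ fraction of $\mathcal C$.

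**Lemma 7.** *The vectors $\mathbf u_i$ can be chosen so that all but $\theta\eta m$ rows are good.*

*Proof.* Choose them independently and uniformly. For $\sigma>0$, let $\varphi(\sigma)$ be the average of $\min\{(A_t\mathbf u)^2/\sigma^2,S\}$ over $\mathbf u\in\mathcal C$, and extend $\varphi$ to $0$ by continuity. This function is continuous, nonincreasing, and tends to $0$. Row $t$ is good if $\varphi(\hat\sigma_t)\le2$.

If $\varphi(0)\le2$, the row is always good. Otherwise choose $\sigma_*>0$ with $\varphi(\sigma_*)=2$. If the row is not good, then $\hat\sigma_t<\sigma_*$, and so
$$
\frac1N\sum_i\min\{(A_t\mathbf u_i)^2/\sigma_*^2,S\}<1 .
$$
The summands are independent, lie in $[0,S]$, and have mean $2$. By the Chernoff bound, this event has probability at most $e^{-N/(4S)}\le\theta\eta$. Summing over the rows proves the lemma. ∎

Fix such a choice. Until the end of Section 4.4 we consider only good rows.

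### 4.2 The Direction and the Potential

Put $b_j=D^{2(J-j)}b$ for $0\le j\le J$. Start with the trivial partition of $\mathcal C$. As long as the current partition $\mathcal F$ has a $b_0$-refinement $\mathcal H$ with $\sum_t\langle(\hat f_t^{\mathcal H}-\hat f_t^{\mathcal F})^2\rangle>\theta^4m$, replace $\mathcal F$ by $\mathcal H$. By (3), this happens at most $2D^4$ times.

The final partition $\mathcal F_0$ has at most $e^{2D^4b_0}\le|\mathcal C|/4$ cells. By Cauchy–Schwarz,
$$
\sum_t\big\langle|\hat f_t^{\mathcal H}-\hat f_t^{\mathcal F_0}|\big\rangle\le\theta^2m\qquad\text{for every $b_0$-refinement $\mathcal H$ of $\mathcal F_0$.} \tag{4}
$$

Draw $\mathbf v$ uniformly from $\mathcal C$, and then $\mathbf v'$ uniformly from the $\mathcal F_0$-cell of $\mathbf v$. Both are uniform on $\mathcal C$. The probability that $\mathbf v=\mathbf v'$ is the number of cells divided by $|\mathcal C|$, which is at most $1/4$.

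Put $\chi_t=1$ if $\mathbf v$ or $\mathbf v'$ is a spike for row $t$, or if
$$
|\hat f_t(\mathbf v)-\hat f_t(\mathbf v')|>\theta^{-1/2}\big\langle|\hat f_t-\hat f_t^{\mathcal F_0}|\big\rangle .
$$
Otherwise put $\chi_t=0$. The left side has mean at most $2\langle|\hat f_t-\hat f_t^{\mathcal F_0}|\rangle$, so $\mathbb E\chi_t\le4/S+2\sqrt\theta\le3\sqrt\theta$. We may therefore fix $\mathbf v\ne\mathbf v'$ with
$$
\sum_t\chi_t\le6\sqrt\theta\,m. \tag{5}
$$

Let $\mathbf z=\mathbf v-\mathbf v'$ and $\sigma_t=(\hat\sigma_t^2+(A_t\mathbf z)^2)^{1/2}$. A row with $\sigma_t=0$ is never crossed by a segment in direction $\mathbf z$. Let $I$ be the set of good rows with $\sigma_t>0$. All remaining sums over $t$ range over $I$. Define
$$
f_t=\frac{\hat\sigma_t}{\sigma_t}\hat f_t,\qquad Z_t=\frac{A_t\mathbf z}{\sigma_t},\qquad y_t(\mathbf x)=\frac{a_t+A_t\mathbf x}{\sigma_t}.
$$
Then $\langle f_t^2\rangle\le2$ and $|f_t|\le\sqrt S$, and $f_t(\mathbf u)=A_t\mathbf u/\sigma_t$ unless $\mathbf u$ is a spike. Inequality (4) also holds for the $f_t$. Moreover,
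$$
|Z_t|\le1\qquad\text{and}\qquad|Z_t|\le\chi_t+\theta^{-1/2}\big\langle|f_t-f_t^{\mathcal F_0}|\big\rangle . \tag{6}
$$

We will use the random vector
$$
\boldsymbol\zeta=\gamma_0\mathbf z+N^{-1/2}\sum_{i=1}^N\gamma_i\mathbf u_i ,
$$
where the $\gamma_i$ are independent standard Gaussians. For each $t\in I$, the variable $A_t\boldsymbol\zeta/\sigma_t$ is standard Gaussian. Also $\mathbb E\|\boldsymbol\zeta\|^2\le5$.

For a refinement $\mathcal H$ of $\mathcal F_0$, define the weight of row $t$ by
$$
w_t(\mathcal H)=\theta+\sqrt\theta\,\chi_t+\big\langle|f_t^{\mathcal H}-f_t^{\mathcal F_0}|\big\rangle .
$$
We have $\theta\le w_t(\mathcal H)\le3$. By Jensen's inequality, refining $\mathcal H$ cannot decrease this weight.

Closeness to a hyperplane at scale $\rho$ is measured by
$$
g_\rho(y)=1+\frac1{\rho+|y|}.
$$
For $\mathbf y\in\mathbb R^I$ and a refinement $\mathcal F$ of $\mathcal F_0$, our potential is
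$$
\Phi_\rho(\mathbf y,\mathcal F,\beta)=\max_{\mathcal H}\sum_tw_t(\mathcal H)\,g_\rho(y_t),
$$
where $\mathcal H$ ranges over the $\beta$-refinements of $\mathcal F$.

We need three elementary estimates, proved in Appendix A.

**Lemma 8.** *Let $0<r\le\rho\le1$ and $L=\log(e/r)$. Let $\Psi''=g_r$, and put $B(y,u)=\Psi(y+u)-\Psi(y)-u\Psi'(y)$. For all real $y$ and $u$:*

*(a) $g_r(y+u)\le g_\rho(y)\,(\rho+|u|)/r$. In particular, $g_r(y+u)\le2g_r(y)$ if $|u|\le r$.*

*(b) $\frac14g_r(y)\min\{u^2,r^2\}\le B(y,u)\le6L\,g_\rho(y)(\rho^2+u^2)$.*

*(c) If $\alpha_1,\dots,\alpha_R$ are real and $c_1,\dots,c_R$ are independent and uniform on $[0,2]$, then $\mathbb E\,g_r(y+\sum_ic_i\alpha_i)\le4RL\,g_r(y)$.*

### 4.3 Passing to a Smaller Scale

The next lemma is the main step. It divides the scale by $K$ while increasing the potential by only a logarithmic factor.

**Lemma 9.** *Let $0<\rho\le1$, $r=\rho/K$, $L=\log(e/r)$ and $\beta\ge0$. Let $\mathcal F$ refine $\mathcal F_0$, and let $\mathbf x\in\mathbb R^d$. There are a refinement $\mathcal F^+$ of $\mathcal F$ and a vector $\mathbf h$ with $\|\mathbf h\|\lesssim\rho/\theta$ such that*
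$$
\Phi_r\big(\mathbf y(\mathbf x+\mathbf h),\mathcal F^+,\beta\big)\lesssim L\;\Phi_\rho\big(\mathbf y(\mathbf x),\mathcal F,D^2\beta\big).
$$
*The vector $\mathbf h$ is a linear combination of $\mathbf z$, the $\mathbf u_i$, and at most $2T^4$ further elements of $\mathcal C$.*

*Proof.* Write $\mathbf y=\mathbf y(\mathbf x)$ and $\Phi=\Phi_\rho(\mathbf y,\mathcal F,D^2\beta)$. By the definition of $T$,
$$
\rho^2\le T\theta^2r^2\le2\rho^2. \tag{7}
$$

**Step 1: choosing $\mathcal F^+$.** Put
$$
\Xi(\mathcal H)=\sum_tg_\rho(y_t)\,w_t(\mathcal H)\,\langle(f_t^{\mathcal H})^2\rangle .
$$
Starting from $\mathcal F$, pass $D^2$ times to a $\beta$-refinement that maximizes $\Xi$. Every partition in this chain is a $D^2\beta$-refinement of $\mathcal F$, so $0\le\Xi\le2\Phi$ along the chain. Some step therefore increases $\Xi$ by at most $2\theta^2\Phi$. Let $\mathcal F^+$ be the partition just before that step, and write $w_t=w_t(\mathcal F^+)$.

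Using (3) and the monotonicity of the weights, we obtain
$$
\sum_tw_tg_\rho(y_t)\le\Phi,\qquad\sum_tw_tg_\rho(y_t)\big\langle(f_t^{\mathcal H}-f_t^{\mathcal F^+})^2\big\rangle\le2\theta^2\Phi \tag{8}
$$
for every $\beta$-refinement $\mathcal H$ of $\mathcal F^+$. From now on, abbreviate $\Phi_r(\,\cdot\,,\mathcal F^+,\beta)$ to $\Phi^+(\cdot)$.

**Step 2: a random walk.** Define $\mathbf X_0,\dots,\mathbf X_T\in\mathbb R^I$, starting from $\mathbf X_0=\mathbf y$. Given $\mathbf X_i$, let $\mathcal H_i$ attain the maximum in $\Phi^+(\mathbf X_i)$, breaking ties by a fixed rule. Put $\Delta_{i,t}=f_t^{\mathcal H_i}-f_t^{\mathcal F^+}$. Independently draw a uniform element $\mathbf q_i\in\mathcal C$ and a copy $\boldsymbol\zeta_i$ of $\boldsymbol\zeta$, and set
$$
X_{i+1,t}=X_{i,t}+d_{i,t},\qquad d_{i,t}=r\big(\Delta_{i,t}(\mathbf q_i)+\theta\xi_{i,t}\big),\qquad\xi_{i,t}=A_t\boldsymbol\zeta_i/\sigma_t .
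$$
Since $\langle\Delta_{i,t}\rangle=0$, each coordinate is a square-integrable martingale. Write $\mathbb E_i$ for expectation conditional on the history before round $i$.

Let $\kappa_{i,t}=\langle\min\{\Delta_{i,t}^2,1\}\rangle$. We have $|\Delta|=\min\{|\Delta|,1\}\max\{|\Delta|,1\}$ and $\langle\Delta_{i,t}^2\rangle\le2$. Cauchy–Schwarz therefore gives
$$
\langle|\Delta_{i,t}|\rangle\le\sqrt{3\kappa_{i,t}}\le\theta+\kappa_{i,t}/\theta .
$$
Since $w_t\ge\theta$, it follows that
$$
w_t(\mathcal H_i)\le w_t+\langle|\Delta_{i,t}|\rangle\le2w_t\,\frac{\theta^2+\kappa_{i,t}}{\theta^2}. \tag{9}
$$

Given $\mathbf q_i$, with probability at least $1/7$ we have both $|\xi_{i,t}|\ge1$ and $\xi_{i,t}\Delta_{i,t}(\mathbf q_i)\ge0$. In that event $d_{i,t}^2\ge r^2(\Delta_{i,t}(\mathbf q_i)^2+\theta^2)$. Hence
$$
\mathbb E_i\min\{d_{i,t}^2,r^2\}\ge\frac{r^2}{14}(\theta^2+\kappa_{i,t}).
$$
Together with (9) and the lower bound in Lemma 8(b), this yields
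$$
\Phi^+(\mathbf X_i)=\sum_tw_t(\mathcal H_i)\,g_r(X_{i,t})\lesssim\frac1{\theta^2r^2}\sum_tw_t\,\mathbb E_iB(X_{i,t},d_{i,t}). \tag{10}
$$

By the martingale property, the linear terms in $B$ have mean zero. The sum over $i$ thus telescopes:
$$
\sum_{i<T}\mathbb EB(X_{i,t},d_{i,t})=\mathbb E\Psi(X_{T,t})-\Psi(y_t)=\mathbb EB(y_t,X_{T,t}-y_t).
$$
By the upper bound in Lemma 8(b), this is at most $6L\,g_\rho(y_t)\big(\rho^2+\sum_{i<T}\mathbb Ed_{i,t}^2\big)$.

Now $\mathbb E_id_{i,t}^2=r^2(\langle\Delta_{i,t}^2\rangle+\theta^2)$. Since (8) holds for every possible $\mathcal H_i$, we have
$$
\sum_tw_tg_\rho(y_t)\,\mathbb Ed_{i,t}^2\le3\theta^2r^2\Phi .
$$
Summing (10) over $i$ and using (7), we get
$$
\sum_{i<T}\mathbb E\,\Phi^+(\mathbf X_i)\lesssim\frac{L}{\theta^2r^2}\big(\rho^2+3T\theta^2r^2\big)\Phi\lesssim TL\Phi .
$$
So there is a fixed index $i_*<T$ such that $\mathbf X:=\mathbf X_{i_*}$ satisfies
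$$
\mathbb E\,\Phi^+(\mathbf X)\lesssim L\Phi. \tag{11}
$$

**Step 3: realizing the walk with few vectors.** Let $M=T^3$. Given the walk, make the following independent choices for each $i<i_*$ and $1\le p\le M$:

- $\mathbf v_{i,p}$ is uniform in the $\mathcal H_i$-cell of $\mathbf q_i$;
- $\mathbf v'_{i,p}$ is uniform in the $\mathcal F^+$-cell of $\mathbf q_i$;
- $c_{i,p}$ is uniform in $[0,2]$.

There are at most $2T^4$ sampled vectors, and each is marginally uniform on $\mathcal C$. Put
$$
\mathbf h=\sum_{i<i_*}\Big(\theta r\boldsymbol\zeta_i+\frac rM\sum_{p=1}^Mc_{i,p}(\mathbf v_{i,p}-\mathbf v'_{i,p})\Big).
$$
Each outer summand has mean zero given the earlier rounds and their samples, and its mean squared norm is $O(r^2)$. Therefore
$$
\mathbb E\|\mathbf h\|^2\lesssim Tr^2\lesssim(\rho/\theta)^2. \tag{12}
$$

Let $\mathbf y'=\mathbf y(\mathbf x+\mathbf h)$. We claim that for each $t\in I$,
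$$
\mathbb E\big[g_r(y'_t)\,\mathbf 1\{|y'_t-X_t|>r\}\big]\lesssim L\theta\,g_\rho(y_t). \tag{13}
$$
Let $\mathcal E$ be the event that some sampled vector is a spike for row $t$. Then $\Pr[\mathcal E]\le4T^4/S=4T^{-9}$.

Outside $\mathcal E$ we have $y'_t=X_t+e_t$, where
$$
e_t=\frac rM\sum_{i,p}\Big(c_{i,p}\big(f_t(\mathbf v_{i,p})-f_t(\mathbf v'_{i,p})\big)-\Delta_{i,t}(\mathbf q_i)\Big).
$$
Given the walk, these summands are independent and have mean zero. Hence $\mathbb Ee_t^2\lesssim Tr^2/M$, and $\Pr[|e_t|>r]\lesssim T^{-2}$. We also have $\mathbb E(\rho+|X_t+e_t-y_t|)^2\lesssim Tr^2$. By Lemma 8(a) and Cauchy–Schwarz, the complement of $\mathcal E$ contributes to (13) at most
$$
\mathbb E\big[g_r(X_t+e_t)\mathbf 1\{|e_t|>r\}\big]\lesssim g_\rho(y_t)\,\sqrt T\cdot T^{-1}\le\theta g_\rho(y_t).
$$

To handle $\mathcal E$, condition on everything except the coefficients $c_{i,p}$. This determines $\mathcal E$ and $U_t=\theta r\sum_{i<i_*}\xi_{i,t}$. By Lemma 8(c) and then Lemma 8(a), the conditional mean of $g_r(y'_t)$ is at most
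$$
4T^4L\,g_r(y_t+U_t)\le4T^4L\,g_\rho(y_t)\,(\rho+|U_t|)/r .
$$
By (7), $\mathbb E(\rho+|U_t|)^2\lesssim T\theta^2r^2$. By Cauchy–Schwarz, the contribution of $\mathcal E$ is therefore
$$
\lesssim T^4L\,g_\rho(y_t)\cdot\theta\sqrt T\cdot T^{-9/2}=L\theta g_\rho(y_t).
$$
This proves (13).

For rows with $|y'_t-X_t|\le r$ we have $g_r(y'_t)\le2g_r(X_t)$. All weights are at most $3$, so
$$
\Phi^+(\mathbf y')\le2\Phi^+(\mathbf X)+3\sum_tg_r(y'_t)\mathbf 1\{|y'_t-X_t|>r\}.
$$
Since $\sum_t\theta g_\rho(y_t)\le\Phi$, the bounds (11) and (13) give $\mathbb E\,\Phi^+(\mathbf y')\lesssim L\Phi$. By Markov's inequality, there is an outcome in which both $\Phi^+(\mathbf y')$ and $\|\mathbf h\|^2$ are at most three times their means. In view of (12), this outcome satisfies the lemma. ∎

### 4.4 Proof of Theorem 1

Let $\rho_j=\theta K^{-j}$, so that $\rho_0=\theta$ and $\rho_J=\theta\eta$.

**The starting point.** Each $y_t(\boldsymbol\zeta)$ is Gaussian with variance $1$, so $\mathbb E\,g_\theta(y_t(\boldsymbol\zeta))\lesssim\log D$. By (5) and Markov's inequality, some outcome $\mathbf x_0$ of $\boldsymbol\zeta$ satisfies $\|\mathbf x_0\|\le4$ and
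$$
\sum_t(\theta+\sqrt\theta\,\chi_t)\,g_\theta(y_t(\mathbf x_0))\lesssim\theta m\log D .
$$
Since $g_\theta\le2/\theta$, inequality (4) shows that the remaining term of the weights contributes at most $2\theta m$. Hence
$$
\Phi_{\rho_0}(\mathbf y(\mathbf x_0),\mathcal F_0,b_0)\le\Lambda\theta m .
$$

**The descent.** Apply Lemma 9 for $j=0,\dots,J-1$, with $\rho=\rho_j$ and $\beta=b_{j+1}$. Each application multiplies the potential by at most $\Lambda$. We obtain a point $\mathbf x$ and a partition $\mathcal F_J$ such that, with $\mathbf y=\mathbf y(\mathbf x)$,
$$
\Phi_{\theta\eta}(\mathbf y,\mathcal F_J,b)\le\Lambda^{J+1}\theta m. \tag{14}
$$
The norm of $\mathbf x$ is at most $4+O(\sum_jK^{-j})\le C_0$. Including $\mathbf v$ and $\mathbf v'$, we have used at most $N+2+2JT^4\le\Lambda(DK)^{40}$ elements of $\mathcal C$.

**Revealing the nearby rows.** Let $W=\{t\in I:|y_t|\le\eta\}$. Each row of $W$ contributes at least $\theta/(2\eta)$ to the potential, so $|W|\le2\Lambda^{J+1}\eta m$.

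Refine $\mathcal F_J$ according to the values $\lfloor f_t/\theta\rfloor$ for $t\in W$, and call the result $\mathcal H$. Each of these functions takes at most $2D\sqrt S+2\le e^{\Lambda/2}$ values. As $|W|\Lambda/2\le b$, the partition $\mathcal H$ is a $b$-refinement of $\mathcal F_J$.

For $t\in W$ we have $|f_t-f_t^{\mathcal H}|\le\theta$ everywhere on $\mathcal C$. Thus (6) gives
$$
|Z_t|\le\theta^{-1/2}\,w_t(\mathcal H)\qquad(t\in W).
$$

**Counting crossings.** Suppose that the segment from $\mathbf x$ to $\mathbf x+\eta\mathbf z$ crosses a row $t\in I$. Then $|y_t|\le\eta|Z_t|\le\eta$, so $t\in W$ and
$$
1\le\frac{\theta\eta+\eta|Z_t|}{\theta\eta+|y_t|}\le2\eta\,\theta^{-1/2}\,w_t(\mathcal H)\,g_{\theta\eta}(y_t).
$$
By (14), there are at most $2\Lambda^{J+1}\sqrt\theta\,\eta m$ such rows. Adding the at most $\theta\eta m$ rows that are not good, the number of crossed rows is at most
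$$
3\Lambda^{J+1}\sqrt\theta\,\eta m\le b/\sqrt D .
$$
This completes the proof. ∎

## References

[1] J. Acharya, A. Bhattacharyya, and P. Kamath. Improved bounds for universal one-bit compressive sensing. In *ISIT*, 2017. arXiv:1705.00763.

[2] N. Alon and R. Alweiss. On the product dimension of clique factors. arXiv:1905.10483, 2019.

[3] T. Bang. A solution of the "plank problem". *Proc. Amer. Math. Soc.*, 2:990–993, 1951.

[4] S. Bansal, A. Bhattacharyya, A. Chaturvedi, and J. Scarlett. Universal 1-bit compressive sensing for bounded dynamic range signals. arXiv:2202.10611, 2022.

[5] P. Boufounos and R. Baraniuk. 1-bit compressive sensing. In *CISS*, 2008.

[6] J. Chen, A. Mazumdar, and M. Yuan. Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals. arXiv:2607.06750, 2026.

[7] L. Flodin, V. Gandikota, and A. Mazumdar. Superset technique for approximate recovery in one-bit compressed sensing. arXiv:1910.13971, corrected version.

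[8] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19:175–220, 1999.

[9] S. Gopi, P. Netrapalli, P. Jain, and A. Nori. One-bit compressed sensing: Provable support and vector recovery. In *ICML*, 2013.

[10] L. Jacques, J. Laska, P. Boufounos, and R. Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Trans. Inform. Theory*, 59(4):2082–2102, 2013.

[11] N. Matsumoto and A. Mazumdar. Robust 1-bit compressed sensing with iterative hard thresholding. In *SODA*, 2024. arXiv:2310.08019.

[12] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–81.

[13] Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. *IEEE Trans. Inform. Theory*, 59(1):482–494, 2013.

[14] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

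[15] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*, Chapter VI. Springer, third edition, 1999.

## Appendix A: Proof of Lemma 8

We will use the inequality $\log(1+s/r)\le\log(1/r)+s$, valid for $s\ge0$ and $0<r\le1$.

**(a)** Since $\rho+|u|\ge r$,
$$
\frac{\rho+|y|}{r+|y+u|}\le\frac{\rho+|u|+|y+u|}{r+|y+u|}\le\frac{\rho+|u|}{r}.
$$
The right side is at least $1$, which accounts for the constant term of $g$. Taking $\rho=r$ gives the second statement.

**(b)** By Taylor's formula,
$$
B(y,u)=\int_0^{|u|}(|u|-s)\,g_r\big(y+s\,\mathrm{sign}(u)\big)\,ds .
$$
For $s\le\min\{|u|,r\}$, part (a) shows that the last factor is at least $g_r(y)/2$. Integrating over this range gives the lower bound.

For the upper bound, first suppose that $|y|>\max\{\rho,2|u|\}$. Every point between $y$ and $y+u$ then has absolute value at least $(\rho+|y|)/4$. So $g_r\le4g_\rho(y)$ on this interval, and $B(y,u)\le2u^2g_\rho(y)$.

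Otherwise $|u|(\rho+|y|)\le2\rho|u|+2u^2\le3(\rho^2+u^2)$. The integral of $1/(r+|s|)$ over any interval of length $|u|$ is at most $2\log(1+|u|/r)$. Hence
$$
B(y,u)\le\frac{u^2}2+2|u|\log\Big(1+\frac{|u|}r\Big)\le3u^2+2|u|\log\frac1r\le6L\,g_\rho(y)(\rho^2+u^2).
$$

**(c)** Let $\alpha=\max_i|\alpha_i|$. If $4R\alpha\le r+|y|$, then $|\sum_ic_i\alpha_i|\le(r+|y|)/2$. In this case $g_r(y+\sum_ic_i\alpha_i)\le2g_r(y)$ for every outcome.

Otherwise, condition on all the coefficients except one whose $|\alpha_i|$ equals $\alpha$. The argument of $g_r$ is then uniform on an interval of length $2\alpha$. The conditional mean is therefore at most
$$
1+\frac{\log(1+\alpha/r)}{\alpha}\le2+\frac{\log(1/r)}{\alpha}\le2+\frac{4R\log(1/r)}{r+|y|}\le4RL\,g_r(y).\qquad∎
$$
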